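# The Approximation Ratio of Ward's Method Is Superpolynomial in the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Ward's method clusters a point set by repeatedly merging the two clusters whose union increases the $k$-means cost the least. It is a standard algorithm for hierarchical clustering, but its worst-case quality is poorly understood. The best published lower bound on its approximation ratio for $k$ clusters is $\Omega(k^{\log_2(3/2)})$. This leaves open whether the ratio is polynomial in $k$, as it is for complete linkage. We show that it is not: the ratio can be $k^{\Omega(\log\log k)}$. More precisely, on inputs with at most $k^J$ points the worst-case ratio is $k^{\Theta(\log J)}$, for every $J$ between a universal constant and $\sqrt{\log k}$. The lower bound holds for every tie-breaking rule, and even if Ward's method may keep $k^{\Omega(\log J)}$ clusters while the optimum has only $k$.

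## 1 Introduction

Agglomerative clustering starts from singletons and merges a closest pair of clusters until one cluster remains. A single run thus provides a clustering for every number $k$ of clusters. Ward's method [16] is the greedy rule for the $k$-means objective, and it is part of most libraries for data analysis. One would like to know how its cost $\mathrm{Ward}_k(P)$ compares with the optimal $k$-means cost $\mathrm{opt}_k(P)$.

Großwendt, Röglin and Schmidt [9] began the worst-case analysis of the method. They gave instances with $k=2^d$ and ratio $\Omega((3/2)^d)$, which is about $k^{0.585}$. Their work leaves the true growth of the ratio open. For complete linkage, the ratio is polynomial in $k$ in every metric space, however many points there are [2, 5]. We show that Ward's method has no such guarantee.

Our upper bound resembles, and takes its terminology from, a counting argument that Fichtenberger and Rohde [8] use to test nearest neighbor graphs. They certify a faulty vertex by a *witness* inside its nearest neighbor ball. They bound the number of vertices that can share a witness, and they show with a kissing configuration that the bound is tight. The clusters of Ward's method also carry nearest neighbor balls, and counting witnesses limits how fast the cost can grow. Our main work is to attain this limit, using a hierarchy of sparse kissing configurations around a small set of centers.

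**Main Results.** The first result is a short upper bound that does not depend on the dimension. Logarithms are natural unless a base is given.

**Theorem 1.** *There is a universal constant $C_0$ such that for all $k,J\ge2$ and every input $P$ with at most $k^J$ points, in any dimension,*
$$\mathrm{Ward}_k(P)\le k^{C_0\log J}\,\mathrm{opt}_k(P).$$

The main result is that the growing exponent is necessary.

**Theorem 2.** *There are universal constants $c_0>0$ and $J_0$, with $c_0\log J_0\ge1$, such that the following holds for all sufficiently large $k$ and all $J_0\le J\le\sqrt{\log k}$. There is a multiset $P\subset\mathbb R^k$ of at most $k^J$ points on which every run of Ward's method satisfies*
$$\mathrm{Ward}_m(P)\ \ge\ k^{c_0\log J}\,\mathrm{opt}_k(P)\ >\ 0\qquad\text{for all } m\le k^{c_0\log J}.$$

Taking $m=k$ and $J=\sqrt{\log k}$ gives the ratio $k^{\Omega(\log\log k)}$. Taking $J$ constant shows that every fixed power of $k$ is exceeded on inputs of size polynomial in $k$. Stopping early, at $2k$ clusters or at any fixed power of $k$, does not restore a polynomial guarantee.

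**Related Work.** Dasgupta and Long [6] introduced guarantees that hold at every level of a hierarchy. For $k$-means, hierarchies with a constant ratio at every level exist [12], so the loss in Theorem 2 comes from the greedy rule. Complete linkage was analyzed in fixed dimension by Ackermann et al. [1]. In general metric spaces, its ratio for the diameter objective is $O(k^2)$ by [2] and $O(k^{1.59})$ by [5].

The closest work is [9]. Besides the lower bound above, it proves that Ward's method has a constant ratio on the line and ratio 2 on well-separated inputs. Balcan, Liang and Gupta [3] show that the method can miss a target clustering. Bateni et al. [4] use packing arguments to bound the height of its dendrogram in low dimension.

Several of our tools are classical. The sampling step in Theorem 1 is Maurey's empirical method [14], which Inaba, Katoh and Imai [10] used for $k$-means. Lemma 8 is a version of the random construction of cover-free families and designs [7, 13]. Separating the branches of a tree by labels that depend on their history is the idea of tree codes [15].

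## 2 Preliminaries

An input is a finite multiset in a Euclidean space with norm $|\cdot|$. We also allow positive weights. For a cluster $A$, let $w_A$ be its weight, $\mu_A$ its centroid, and $\Delta(A)$ its weighted sum of squared distances to $\mu_A$. Merging $A$ and $B$ raises the sum of the $\Delta$'s by
$$D(A,B)=\frac{|\mu_A-\mu_B|^2}{1/w_A+1/w_B}=\min_p\big(w_A|\mu_A-p|^2+w_B|\mu_B-p|^2\big).\tag{1}$$
Ward's method always merges a pair that minimizes $D$, and $\mathrm{Ward}_m(P)$ is the sum of the $\Delta$'s when $m$ clusters remain.

We call the value of $D$ the *time* of a merge. At time $t$, think of $A$ as a ball of radius $\sqrt{t/w_A}$ around $\mu_A$. Then $D(A,B)>t$ says that $|\mu_A-\mu_B|^2$ exceeds the sum of the squared radii.

**Definition 3 (witness).** A point $p$ is a *witness* of a cluster $A$ at time $t$ if $w_A|\mu_A-p|^2<t/2$.

The following consequence of (1) takes the place of the kissing number bound in [8].

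**Lemma 4.** *If $D(A,B)\ge t$ for all pairs in a clustering, then every point is a witness of at most one cluster at time $t$.*

For the lower bound, we describe a run of the method backwards.

**Definition 5 (split tree).** A *split tree* is a finite binary tree in which every node $A$ has a weight $w_A>0$ and a position $\mu_A$. An inner node has the total weight and the weighted mean position of its two children. Its *split time* is the value of $D$ on its children. Leaves have split time $0$, and split times must strictly decrease along every path from the root.

A node is *alive* at time $t$ if $t$ is greater than its split time and at most that of its parent. The tree is *separated* if $D(A,B)>t$ whenever two distinct nodes $A,B$ that are not siblings are alive at $t$.

**Lemma 6.** *On the leaves of a separated split tree, every run of Ward's method undoes the splits in order of increasing time.*

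*Proof.* Let $t$ be a split time, and suppose that exactly the splits of smaller time have been undone. The current clusters are the nodes alive at $t$. The sibling pairs of the splits of time $t$ have $D=t$, and all other pairs have $D>t$. The Lance–Williams formula [11] states that
$$D(A\cup B,Y)=\frac{(w_A+w_Y)D(A,Y)+(w_B+w_Y)D(B,Y)-w_YD(A,B)}{w_A+w_B+w_Y}.$$
So after one of these sibling pairs is merged, the new cluster has $D>t$ with every other cluster. Hence all splits of time $t$ are undone before any other merge takes place. ∎

## 3 Upper Bound

The idea is to use averages of a few optimal centers as candidate witnesses. They approximate the centroids well, yet by Lemma 4 most clusters have no witness among them. This forces the next merge to be cheap.

**Proof of Theorem 1.** Let $P$ have $n$ points, and write $W_N=\mathrm{Ward}_N(P)$ and $\mathrm{opt}=\mathrm{opt}_k(P)$. Let $c(x)$ be the optimal center nearest to $x$. Let $Z_j$ be the set of averages of $j$ optimal centers, repetitions allowed. It has at most $k^j$ elements.

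For a cluster $A$, draw $x_1,\dots,x_j$ from $A$ independently and in proportion to weight. Then
$$\mathbb E\Big|\mu_A-\frac1j\sum_i c(x_i)\Big|^2\le\frac{2\Delta(A)}{j\,w_A}+2\,\mathbb E|x_1-c(x_1)|^2 .$$
When $N$ clusters remain, all pairs have $D\ge t:=W_{N-1}-W_N$. By Lemma 4, at least $N-k^j$ clusters have no witness in $Z_j$. Therefore
$$(N-k^j)\,\frac t2\le\sum_Aw_A\operatorname{dist}(\mu_A,Z_j)^2\le\frac{2W_N}{j}+2\,\mathrm{opt}.$$
Put $Y_N=W_N+J\,\mathrm{opt}$. For $j\le J$ and $N>k^j$ we obtain
$$Y_{N-1}\le Y_N\Big(1+\frac4{j(N-k^j)}\Big).$$
Use $j=1$ for $N<2k^2$, and otherwise the largest $j$ with $2k^j\le N$. The logarithm of the product of all these factors is at most
$$\sum_{k<N<2k^2}\frac4{N-k}+\sum_{2\le j\le J}\ \sum_{2k^j\le N<2k^{j+1}}\frac8{jN}=O(\log k\,\log J).$$
Since $W_k\le Y_k$ and $Y_n=J\,\mathrm{opt}$, the theorem follows. ∎

## 4 Lower Bound

We build a separated split tree from the root downwards, so that almost all its weight ends up extremely close to $k$ centers. By Lemma 4, few nodes can have a center as a witness. Nodes must therefore approach a center gradually while their balls shrink, and each needs a direction of its own.

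We use two gadgets. The *slide gadget* moves most of the weight of a node toward its center and throws a small part outwards. Weight that has been thrown too far enters the *reset gadget*, which brings most of it close to a new center. Each round of gadgets halves a potential that bounds $\mathrm{opt}_k$.

The directions are vectors with $K$ nonzero coordinates. There are $k^{\Omega(K)}$ nearly orthogonal ones, and a round adds $O(K)$ to the depth on average. The supply thus lasts for $\Omega(\log k)$ rounds, after which we double $K$.

**Coordinates and Tags.** Let $q=\lfloor\sqrt k\rfloor$ and $\ell=\log q$. There is one *stage* for each $K\in\{1,2,4,\dots\}$ with $K\le J$. The coordinates are

- a set $F=\{1,\dots,\lfloor\ell^{2/3}\rfloor\}\times\{+,-\}$, and
- a set $Q$, the disjoint union of pools $Q_K$ of size $q$, one for each stage.

There are fewer than $k$ in total. We write $x_F$ and $x_Q$ for the two parts of a vector.

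The constants $\delta,U,\varepsilon,\kappa,\xi,\eta,\gamma$ below are fixed in this order, independently of $k$ and $J$, and then $k$ is taken large. The constants $\delta,\varepsilon,\kappa$ are small powers of $1/2$. We address nodes by binary strings.

**Definition 7 (fresh split).** In stage $K$, each node $v$ has a *block* $S_v\subset Q_K$ of size $K$ and a *tag* $g_v=K^{-1/2}\mathbf 1_{S_v}$. A *fresh split* of $v$ at time $t$ creates two children of weight $w_v/2$ at $\mu_v\pm\sqrt{t/w_v}\,g_v$. By (1), its split time is $t$.

**Lemma 8.** *Let $\eta\in(0,1)$ and $d_K=\lfloor\eta K\ell/8\rfloor$. For large $k$, blocks in $Q_K$ can be assigned to all strings of length less than $d_K$ so that:*

1. *if $u$ is a proper prefix of $v$, then $S_u\cap S_v=\emptyset$;*
2. *if $v$ is not a prefix of $u$, then at most $\eta K$ elements of $S_v$ lie in blocks of prefixes of $u$.*

*Proof.* Going down the tree, choose $S_v$ uniformly among the $K$-sets that avoid the blocks of the proper prefixes of $v$. At least $q/2$ coordinates are always available.

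Fix $u,v$ as in the second property. Condition on the blocks of the prefixes of $u$ and of the proper prefixes of $v$. None of these strings extends $v$, so $S_v$ is still uniform. The property fails with probability at most $2^K(2d_KK/q)^{\eta K}\le q^{-\eta K/2}$. There are at most $4^{d_K}\le q^{\eta K/4}$ pairs. ∎

Call a vector *aligned* with a node $A$ if two conditions hold. Its $Q$-part vanishes outside the blocks of the fresh splits above $A$. On each such block, its entries are nonnegative if the path to $A$ takes the $+$ child, and nonpositive otherwise. Every position will be aligned with its node.

**States and Gadgets.** In stage $K$ we use the norm
$$\|x\|=\max\{|x|,\ \|x_Q\|_1/\sqrt K\}.$$
Tags of that stage have norm 1. Let $\mathcal C_\rho$ be the set of points $c$ of the grid $(\rho/\ell^2)\mathbb Z^{F\cup Q}$ that satisfy $|c_F|,|c_Q|\le\ell\rho$ and have at most one nonzero coordinate in $Q$.

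**Definition 9 (state).** A *state* of a node $X$ is a pair $(s,\rho)$, where $0<s\le\rho$, of one of two kinds.

- *Anchored* ($s<\rho$). There is $c\in\mathcal C_\rho$ with $|c_Q|\le\sqrt K\rho$ and $\|\mu_X-c\|\le s$, and both $c$ and $\mu_X-c$ are aligned with $X$.
- *Loose* ($s=\rho$). We have $\|(\mu_X)_Q\|_1\le2U\sqrt K\rho$ and $|(\mu_X)_F|\le2\ell\rho$.

The *start time* of $X$ is $\tau_X=\kappa^2w_Xs^2$, and its *potential* is $\Phi_X=w_Xs^{1/4}\rho^{7/4}$.

A state remains valid when $K$ increases.

**Definition 10 (gadget).** A *gadget* at $X$ is a split tree with root $X$, aligned positions, and split times below $\tau_X$. Each leaf is created by a fresh split and has a state. For every node $A$ of the gadget and every fresh split $v$ of the gadget above $A$, the restriction of $\mu_A$ to $S_v$ is a multiple of $g_v$. Let $f_A$ be the sum of these multiples.

The *ideal distance* $\operatorname{dist}_*$ between nodes of the gadget is computed as if the blocks of its fresh splits were pairwise disjoint. We require five properties.

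- **(G1)** Distinct nodes $A,B$ that are alive at $t$ and are not siblings satisfy $\operatorname{dist}_*(A,B)^2\ge(1+\xi)(t/w_A+t/w_B)$.
- **(G2)** If $A\ne X$ is alive at $t$, then either $|f_A|^2\ge(1+\xi)t/w_A$, or else $\mu_A=\mu_X+f_A$ and $|f_A|^2+4\tau_X/w_X\ge(1+\xi)t/w_A$.
- **(G3)** The start time of each leaf is at most $1/8$ of the split time of every inner node.
- **(G4)** The potentials of the leaves sum to at most $\Phi_X/2$.
- **(G5)** Every path from $X$ to a leaf has $O(1)$ fresh splits. In the sequence formed by $\tau_X$, the split times of the inner nodes on the path and the start time of the leaf, consecutive terms have ratio $O(1)$. All weight fractions come from a fixed finite set of rationals.

Theorem 2 rests on two claims, which we prove afterwards.

**Claim 11.** *Every anchored node has a gadget of depth $O(1)$. Its leaves keep the value of $\rho$ and gain $O(K)$ nonzero coordinates in $Q$.*

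**Claim 12.** *Every loose node with $\nu\le\ell^3$ nonzero coordinates in $Q$ has a gadget of depth $O(K+\log(1+\nu))$. Its leaves have $4U\rho$ in place of $\rho$, and they have $O(K)$ nonzero coordinates in $Q$.*

### Proof of Theorem 2

Choose $\eta$ with $(1-\eta)(1+\xi)>1$. Start from a loose root at the origin with $w=\rho=1$. A *round* attaches a gadget to every current leaf. Perform $G=\lfloor\gamma\ell\rfloor$ rounds in each stage. The total number of rounds is $\Gamma=\Theta(\log k\log J)\le\ell^2$.

*Depth.* Suppose that a use of Claim 12 on some path follows $i$ consecutive uses of Claim 11. Then $\nu=O((i+1)K)\le\ell^3$, and the gadget has depth $O(K+i)$. Summing over rounds, the depth at the end of stage $K$ is $O(GK)$. For small $\gamma$ this is less than $d_K$, so Lemma 8 supplies all blocks.

By (G5), the leaf weights have a common denominator $\exp(O(GJ))$, which is at most $k^J$ for small $\gamma$. Clearing it gives the multiset $P$. Ward's method first merges coincident points at no cost, so we may continue to work with the weighted leaves.

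*Separation.* Let $A,B$ be alive at $t$ and not siblings, and let $u$ be their lowest common ancestor. Consider a fresh split $v$ strictly between $u$ and $A$ such that $\mu_A$ equals $a\,g_v$ on $S_v$. By Lemma 8, at least $(1-\eta)K$ coordinates of $S_v$ lie in no block above $B$. There $\mu_B$ vanishes, so these coordinates contribute at least $(1-\eta)a^2$ to $|\mu_A-\mu_B|^2$. The same holds with $A$ and $B$ exchanged. All these sets of coordinates are disjoint from each other, from $F$, and from the blocks at or above $u$.

Let $\mathcal G$ be the gadget in which $u$ is split. If $A$ and $B$ both belong to $\mathcal G$, it follows that $|\mu_A-\mu_B|^2\ge(1-\eta)\operatorname{dist}_*(A,B)^2$. Then (G1) gives $D(A,B)>t$.

Otherwise one of them lies strictly below a leaf of $\mathcal G$. By (G3), $t$ is at most $1/8$ of the split time of every inner node of $\mathcal G$. So neither $A$ nor $B$ is an inner node of $\mathcal G$. We now find fresh splits at or below $u$, on whose blocks $\mu_A$ is a multiple of the tag, with squared coefficients summing to at least $(1+\xi)t/w_A$.

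- If $A$ is a leaf of $\mathcal G$, created at time $t'\ge8t$, then the split that created it has squared coefficient $t'/(2w_A)\ge4t/w_A$.
- Otherwise $A$ is a non-root node of a later gadget, with root $X$. In the first case of (G2), use the fresh splits of that gadget above $A$. In the second case, add the split that created $X$. Its squared coefficient is at least $4\tau_X/w_X$ by (G3).

We do the same for $B$. If the split $u$ itself is used, then $\mu_A$ and $\mu_B$ have opposite signs on $S_u$ by alignment. So this block contributes at least the sum of their squared norms on it. In total,
$$|\mu_A-\mu_B|^2\ge(1-\eta)(1+\xi)(t/w_A+t/w_B).$$
The tree is therefore separated.

*The cost of Ward's method.* Let $j=\lfloor\log_2m\rfloor+1$. If $c_0$ is small, then $j\le\Gamma$, so all leaves have depth at least $j$. By Lemma 6, the $m<2^j$ clusters are nodes of the tree, and hence one of them has depth less than $j$. Its cost is at least its split time. By (G5),
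$$\mathrm{Ward}_m\ge(2m)^{-O(1)}.$$

*The optimal cost.* As centers, take the origin and the sets $\mathcal C_\rho$ for $\rho=(4U)^i$, $0\le i\le\Gamma$. Their number is at most
$$1+(\Gamma+1)\,|Q|\,(3\ell^3)^{|F|+1}=q^{1+o(1)}\le k .$$
An anchored leaf is within distance $s$ of a center, and a loose leaf is within distance $3\ell\rho$ of the origin. In either case it costs at most $9\ell^2$ times its potential. By (G4), $\mathrm{opt}_k\le9\ell^22^{-\Gamma}$.

The two estimates give $\mathrm{Ward}_m\ge k^{c_0\log J}\mathrm{opt}_k$ for all $m\le k^{c_0\log J}$, if $c_0$ is small enough. Finally, choose $J_0$ so large that $c_0\log J_0\ge1$ and $2^\Gamma>k$. The leaves have distinct positions and there are more than $k$ of them, so $\mathrm{opt}_k>0$. ∎

### Bursts

Both gadgets use a rapid sequence of fresh splits.

**Definition 13 (burst).** A *burst* with $M\ge2$ levels from time $\tau$, at a node of weight $w$, is a complete binary tree of fresh splits. Level $j$ is created at time $\theta_j=\tau(1-\delta)^{j/M}$. The *size* of the burst is $R=\sqrt{2^M\tau/w}$.

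**Lemma 14.** *In a burst, let $f_A$ denote the displacement of $A$ from the root, and compute inner products in the ideal sense.*

1. *If $A$ is alive at $t$, then $|f_A|^2\ge t/w_A-t/w$.*
2. *If $A,B$ are distinct, alive at $t$ and not siblings, then $\operatorname{dist}_*(A,B)^2>t/w_A+t/w_B$.*
3. *All leaves have the same value of $|f_A|$, with $(1-\delta)(1-2^{-M})R^2\le|f_A|^2\le R^2$. Moreover $\|f_A\|\le3R$.*
4. *Distinct leaves satisfy $\operatorname{dist}_*(A,B)^2\ge2(1-\delta)R^2$ and $\langle f_A,f_B\rangle\le\delta|f_A|^2$.*

*Proof.* The split that creates level $l$ has squared coefficient $a_l^2=2^{l-1}\theta_l/w$. A node of level $j$ is alive only at times $t\le\theta_j$. Items 1 and 3 follow by summing geometric series.

Nodes that are alive together have the same level $j$. If their paths first differ at level $i$, their squared ideal distance is
$$4a_i^2+2\sum_{i<l\le j}a_l^2\ge2^{j+1}\theta_j/w,$$
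with strict inequality if $i<j$. This gives item 2 and the first part of item 4. The second part follows from the first and $|f_A|=|f_B|\le R$. ∎

Each gadget begins with a burst at $X$ from time $\tau_X$, with a constant number of levels. By items 1 and 2, the nodes of this burst satisfy (G1) and the second case of (G2) for some constant $\xi>0$.

### Analysis of the Slide Gadget: Proof of Claim 11

Scale so that $w_X=s=1$. The *offset* of a node is its position minus the center $c$ of $X$. Let $z$ be the offset of $X$, so that $\|z\|\le1$. For $\delta\le1/64$, put
$$U=\delta^{-3},\qquad p=\frac{4\delta^2}{1+4\delta^2},\qquad\lambda=1+\frac1{4\delta},\qquad I=\Big\lceil\frac2\delta\log\frac1\delta\Big\rceil .$$

**Definition 15 (slide gadget).**

1. Apply a burst to $X$ from time $\kappa^2$, with size $\sqrt{2/\delta}$. Let $w'$ be the weight of its leaves. Apply steps 2 and 3 to each leaf $H_0$, whose offset we write as $x=z+f$.
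2. Let $x_i=(1-\delta)^ix$ and $t_i=w'(1-p)^i|x_i|^2/4$. For $0\le i<I$, split $H_i$ into a heavy child $H_{i+1}$ and a light child $L_i$. They have weight fractions $1-p$ and $p$, and offsets $x_{i+1}$ and $\lambda x_i$.
3. Apply a burst with $4/\delta$ leaves to each $L_i$, from time $t_i$. Apply one fresh split to $H_I$ at time $t_I$.

Since $(1-p)\delta=p(\lambda-1)$, step 2 preserves centroids. By (1), $H_i$ has split time $t_i$. Lemma 14 gives
$$1/\delta\le|f|^2\le2/\delta,\qquad|x|^2=|z|^2+|f|^2\le(1+\delta)|f|^2,\qquad\|x\|\le5\delta^{-1/2}.$$
In particular, the times $t_i$ are the same for all choices of $H_0$. The first burst ends at time $2(1-\delta)w'/\delta>t_0$, and $t_{i+1}\le(1-\delta)^2t_i$. So the split times decrease, and the burst of $L_i$ ends at a time greater than $t_{i+1}$. Offsets are only multiplied by positive numbers or extended by new tags, so alignment is preserved.

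*Carriers.* Every node $A$ strictly below $H_0$ has a *carrier* $Y$, namely the last node of the form $H_i$ or $L_i$ on the path to $A$, including $A$ itself. Write the offset of $A$ as $\alpha x+f'_A$, where $\alpha x$ is the offset of $Y$. If $A$ is alive at $t$, then
$$|f'_A|^2\ge\frac t{w_A}-\frac t{w_Y}\qquad\text{and}\qquad\alpha^2|x|^2\ge(1+4\delta)\frac t{w_Y}.\tag{2}$$
The first inequality is item 1 of Lemma 14, which also holds for a single fresh split. For the second, there are two cases.

- If $Y=H_{i+1}$, then $t/w_Y\le|x_i|^2/(4(1-p))$, and the squared offset is $(1-\delta)^2|x_i|^2$.
- If $Y=L_i$, then $t/w_Y\le|x_i|^2/(4p)$, and $4p\lambda^2=(1+4\delta)^2/(1+4\delta^2)\ge1+4\delta$.

*Property (G2).* By (2) and $|x|^2\le(1+\delta)|f|^2$, we have $|f_A|^2=\alpha^2|f|^2+|f'_A|^2>t/w_A$.

*Property (G1).* Lemma 14 covers pairs within one burst. Three cases remain.

(a) The nodes lie below different leaves of the first burst, with offsets $x$ and $\tilde x$. Item 4 of Lemma 14 gives $\langle x,\tilde x\rangle\le1+\delta|f|^2\le2\delta|x|^2$. If the carriers have offsets $\alpha x$ and $\beta\tilde x$, then
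$$\operatorname{dist}_*(A,B)^2\ge(1-2\delta)(\alpha^2+\beta^2)|x|^2+|f'_A|^2+|f'_B|^2 .$$
This exceeds $t/w_A+t/w_B$ by (2), because $(1-2\delta)(1+4\delta)>1$.

(b) The lowest common ancestor is $H_i$, and $t>t_{i+1}$. Then, say, $B=H_{i+1}$ and $A$ lies strictly below $L_i$, so $t<t_i$. By (2),
$$\operatorname{dist}_*(A,B)^2=t_i/w_{L_i}+t_i/w_B+|f'_A|^2>t/w_A+t/w_B .$$

(c) The lowest common ancestor is $H_i$, and $t\le t_{i+1}$. Then one node, say $A$, is a leaf of the burst of $L_i$. This burst has squared size $R^2=|x_i|^2/(\delta p)$. By item 3 of Lemma 14,
$$|f'_A|^2-t/w_A\ge\big[(1-\delta)(1-\delta/4)-(1-\delta)^2\big]R^2>|x_i|^2/(4p).$$
The carrier $Y$ of $B$ satisfies $t/w_Y\le|x_i|^2/(4p)$. So (2) gives $\operatorname{dist}_*(A,B)^2\ge|f'_A|^2+|f'_B|^2>t/w_A+t/w_B$.

Each of these strict inequalities needs to be checked only at the largest time at which its nodes are alive. There are finitely many of them, and the order of the split times does not depend on $z$. They depend on $z$ only through $|z|\in[0,1]$, and continuously. Hence they hold with a common constant margin $\xi>0$.

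*States.* The children of $H_I$ have offsets of norm at most $\frac32\delta^2\|x\|\le\delta$. We give them the state $(\delta,\rho)$.

All other leaves have offsets of norm at most $\lambda(1+6\delta^{-1/2})\|x\|\le U$. We give them the state $(\min\{U,\rho\},\rho)$. If this state is loose, its two conditions follow from the bounds on $c$ and from $\rho>1$.

*Properties (G3)–(G5).* The leaves below the light children have total weight at most $Ip\le12\delta\log(1/\delta)$. The potential is therefore multiplied by at most
$$\delta^{1/4}+12\delta\log(1/\delta)\,U^{1/4}=\delta^{1/4}\big(1+12\log(1/\delta)\big).$$
We fix $\delta$ so that this is at most $1/2$, which gives (G4).

The smallest split time of an inner node is $t_I$, and $t_I/w'$ is bounded below by a positive number that depends only on $\delta$. Every leaf has start time at most $\kappa^2U^2w'$. So (G3) holds for all sufficiently small $\kappa$.

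For fixed $\kappa$, the gadget has constant size, and all times in (G5) lie between positive constants. The weight fractions are $1/2$, $p$ and $1-p$. This gives (G5). Since $c$ and $z$ are both aligned, their supports in $Q$ lie in that of $\mu_X$. Thus only the $O(1)$ new blocks on a path add nonzero coordinates. ∎

### Analysis of the Reset Gadget: Proof of Claim 12

Scale so that $w_X=\rho=1$, and put
$$r=\varepsilon/4,\qquad\Lambda=2U\sqrt K,\qquad\nu_0=8\Lambda^2/r^2=O(K).$$

*A fair game.* We first define a random walk that concentrates $(\mu_X)_Q$ on one coordinate. It acts on the absolute values of the nonzero entries and keeps their signs. Their sum is at most $\Lambda$ and never changes. Each step adds $h$ or $-h$ with equal probability, where $|h|\le r/2$. With $n$ nonzero entries remaining, the step is as follows.

- If $n\ge\nu_0$, put $j=\lfloor n/8\rfloor$ and form $2j$ pairs from the $4j$ smallest entries. In each pair, transfer an amount equal to the smaller entry. Choose the directions so that $h$ empties the smaller entry in $j$ pairs and $-h$ does so in the other $j$ pairs. The entries involved are at most $2\Lambda/n$, so $|h|^2\le2\Lambda^2/n\le r^2/4$.
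- If $2\le n<\nu_0$, take two nonzero entries $a\le b$ and transfer $\min\{a,r/4\}$ between them.
- If $n\le1$, let $h=0$. The game has *finished*.

A step of the first kind removes at least $n/16$ entries. So there are at most $\lceil16\log(1+\nu)\rceil$ such steps.

A step of the second kind that transfers $r/4$ raises the expected squared norm by $r^2/8$. The squared norm is at most $\Lambda^2$, so the expected number of these steps is at most $\nu_0$. Every other step of the second kind removes an entry with probability at least $1/2$, so their expected number is at most $2\nu_0$.

By Markov's inequality, the game has finished with probability at least $1-\varepsilon$ after
$$T=\lceil16\log(1+\nu)\rceil+\lceil3\nu_0/\varepsilon\rceil$$
steps. In every outcome, fewer than $\nu_0$ nonzero entries remain at that point. For large $k$ we have $T\le\ell^{2/3}$, because $K=O(\sqrt\ell)$.

**Definition 16 (reset gadget).**

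1. Apply a burst to $X$ from time $\kappa^2$, with size $\varepsilon$. Let $w'$ be the weight of its leaves.
2. Below each of these leaves, attach $T$ levels of splits into equal weights, along which the game is played. The split that creates level $j$ has displacements $\pm(h+\beta e_{j,\omega})$. Here $h$ is the step of the game, $\omega$ is the sign chosen at level $j-1$ (or $+$ if $j=1$), $e_{j,\omega}$ is the corresponding unit vector in $\mathbb R^F$, and $\beta=\sqrt{r^2-|h|^2}$.
3. Apply one fresh split, with displacements of length $r$, to each resulting node.

Every split in steps 2 and 3 has time $r^2$ times the weight of the split node. These times start at $w'r^2$, which is below the last time $(1-\delta)w'\varepsilon^2$ of the burst, and they halve at each level. Hence nodes of these steps that are alive at the same time $t$ have the same level, and they satisfy $t/w_A\le2r^2$. The game preserves alignment and does not touch the new blocks.

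*Property (G2).* After the burst, Lemma 14 gives $|f_A|^2\ge\varepsilon^2/2=8r^2$.

*Property (G1).* It suffices to show that two nodes of the same level that are not siblings have squared ideal distance at least $\frac92r^2$.

Below different leaves of the burst, Lemma 14 gives at least $2(1-\delta)\varepsilon^2\ge16r^2$.

Now take two nodes of step 2 below the same leaf, and suppose that their paths first differ at level $i$. They move in opposite directions along one coordinate of $F$ at level $i$, and along different coordinates at level $i+1$. No other level uses these coordinates. Since $\beta^2\ge\frac34r^2$ in every split, their squared ideal distance is at least $(4+2)\frac34r^2=\frac92r^2$.

Finally, siblings in step 2 have squared distance $4r^2$. So leaves with different parents have squared ideal distance at least $4r^2+2r^2$.

*States.* Put $\rho'=4U$. A leaf $A$ has position $y+f_A$, where $y_Q$ is the outcome of the game. We have
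$$\|y_Q\|_1\le\Lambda,\qquad|y_F|\le2\ell+r\sqrt T\le3\ell,\qquad\|f_A\|\le4\varepsilon .$$

If the game has finished, round each coordinate of $y$ toward zero to a multiple of $\rho'/\ell^2$. This yields $c\in\mathcal C_{\rho'}$ with $|c_Q|\le\sqrt K\rho'$ and $\|y-c\|\le\rho'/\ell\le\varepsilon$. Both $c$ and $\mu_A-c$ are aligned with $A$. We give $A$ the anchored state $(5\varepsilon,\rho')$.

If the game has not finished, we give $A$ the loose state $(\rho',\rho')$. Its conditions follow from the displayed bounds.

In both cases, $A$ has at most $\nu_0+O(K)=O(K)$ nonzero coordinates in $Q$.

*Properties (G3)–(G5).* The unfinished leaves have total weight at most $\varepsilon$. The potential is therefore multiplied by at most
$$(4U)^2\big((5\varepsilon)^{1/4}+\varepsilon\big).$$
We fix $\varepsilon$ so that this is at most $1/2$, which gives (G4).

A leaf of weight $w$ is created at time $2wr^2$, the smallest split time of an inner node. Its start time lies between $\kappa^2w(5\varepsilon)^2$ and $\kappa^2w(4U)^2$. This gives (G3) for sufficiently small $\kappa$, and it gives (G5) once $\kappa$ is fixed.

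It remains to choose one $\kappa$ that is small enough for both gadgets, and then one $\xi$ that serves both. ∎

## 5 Conclusion

We have shown that the approximation ratio of Ward's method is not bounded by any polynomial in the number of clusters. On inputs with at most $k^J$ points, where $J_0\le J\le\sqrt{\log k}$, the worst-case ratio is $k^{\Theta(\log J)}$. In this range, counting witnesses gives the right exponent up to a constant factor.

Our instances are high-dimensional and the constant $c_0$ is very small, so the result concerns worst-case guarantees only. We have also not determined the ratio for arbitrarily many points. The restriction on $J$ comes from the reset gadget, whose centers are exponentially many in the length of its game. A gadget that needs fewer centers could extend the lower bound beyond $k^{\Omega(\log\log k)}$.
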